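# A third scaling for causal martingale DRO in monotone local volatility models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust optimization (DRO) over the martingale laws in a causal transport ball of radius $\delta$, with a quadratic cost on increments. The reference is the $N$-step Gaussian Euler scheme of a scalar diffusion with uniformly positive volatility $\sigma\in C_b^2$, where $\sigma'$ has no zero. Jiang and Obłój computed first-order sensitivities for *bicausal* martingale balls. We determine how far these extend to causal balls as $N\to\infty$.

The causal problem has its own critical scaling, halfway between their hyperbolic and parabolic scalings. At radius $aN^{-1/4}$ it converges to a control problem in which the correlation between price and volatility is uncertain and carries an explicit cost. Suppose in addition that the payoff is European, smooth with bounded derivatives and not affine, and that $\sigma'$ decays at most exponentially. Then the linear sensitivity formula holds for $\delta\ll N^{-1}$ and fails for $N^{-1}\ll\delta\ll1$. For $N^{-1}\ll\delta\ll N^{-1/4}$ the model risk is equivalent to $\Theta N^{1/3}\delta^{4/3}$, with an explicit $\Theta>0$.

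*Keywords:* distributionally robust optimization, causal optimal transport, martingale constraint, leverage effect, nonlinear filtering.

## 1 Introduction

A sensitivity to model uncertainty is useful only over the range of perturbations on which the linear approximation is accurate. In a dynamic model, that range may depend on the number of time steps. We show that, under a martingale constraint, it also depends on whether the ambiguity set is causal or bicausal.

Let $\mu_N$ be the law of

$$X_0=0,\qquad \Delta X_{n+1}=N^{-1/2}\sigma(X_n)\xi_{n+1},\qquad 0\le n<N,\tag{1.1}$$

where the $\xi_n$ are independent standard Gaussians. We assume that $\sigma\in C_b^2$ is uniformly positive and that $\sigma'$ has no zero. Let $d_{\mathfrak c}$ be the causal transport cost induced by $c_N(x,y)=\sum_n|\Delta x_n-\Delta y_n|^2$. We consider

$$V_N(\delta)=\sup\{E_\nu[f]:\ \nu\text{ is a martingale law},\ d_{\mathfrak c}(\mu_N,\nu)\le\delta^2\},\tag{1.2}$$

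and write $V_N^{\mathfrak{bc}}$ for its bicausal counterpart.

Jiang and Obłój [11] computed the derivative of $V_N^{\mathfrak{bc}}$ at zero and introduced two scalings of the cost. The hyperbolic scaling $Nc_N$ describes drift uncertainty and, in the limit, isolates every martingale law. The parabolic scaling $c_N$ describes volatility uncertainty, which they analyse around the Wiener measure. They attribute the use of bicausal couplings under the martingale constraint to technical reasons, and regard the two discrete penalizations as interchangeable [11, Section 1 and Remark 4.5]. For two periods and a cost on levels, Sauldubois and Touzi [15, Proposition 3.5] prove that the causal and bicausal derivatives agree.

Our first result shows that the critical scaling of (1.2) is $\sqrt N\,c_N$. Consider the models

$$d\mathsf X_t=\sigma(\mathsf X_t)\,dW_t,\qquad d\mathsf Y_t=\sigma(\mathsf X_t)\Big(\rho_t\,dW_t+\sqrt{1-\rho_t^2}\,dW_t^\perp\Big),\qquad \mathsf X_0=\mathsf Y_0=0.\tag{1.3}$$

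The price $\mathsf Y$ has the same volatility process as the reference. Its *leverage*, meaning its correlation with that volatility, is altered. Theorem 4.1 states that $\sqrt N E[c_N]$ converges, in the sense of $\Gamma$-convergence, to

$$\mathcal E=E\int_0^1(\sigma^2|\sigma'|)(\mathsf X_t)\,\varphi(\rho_t)\,dt,\qquad \varphi(\rho)=\sqrt{2(1-\rho)}\,\big(\sqrt{3-\rho}-\sqrt{1+\rho}\big).\tag{1.4}$$

Hence $V_N(aN^{-1/4})\to\sup\{Ef(\mathsf Y):\mathcal E\le a^2\}$ for every continuous path functional $f$ of linear growth.

Our second result concerns smaller radii. Let $f(x)=g(x_N)$, where $g$ is not affine and has three bounded continuous derivatives, and let $\sigma'$ decay at most exponentially. The bicausal model risk is equivalent to $\Upsilon\delta$ whenever $N\to\infty$ and $\delta\to0$, where $\Upsilon^2=\operatorname{Var}g'(\mathsf X_1)$. The causal model risk has three regimes.

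| Radius | $V_N(\delta)-V_N(0)$ |
|---|---|
| $\delta\ll N^{-1}$ | $\sim\Upsilon\delta$ |
| $N^{-1}\ll\delta\ll N^{-1/4}$ | $\sim\Theta N^{1/3}\delta^{4/3}$ |
| $\delta=aN^{-1/4}$, $a>0$ | converges to a positive limit |

The constant $\Theta>0$ is the weighted $L^3$ norm in (4.2). Thus, for each such model and payoff, bicausality cannot be dropped from a first-order expansion that is uniform in $N$.

The exponents have a heuristic explanation. Under a causal coupling, $Y$ may carry a drift that is invisible in its own filtration. The resulting displacement from $X$ cannot stay hidden, because $1/p$ squared increments reveal $\sigma(X)$ to precision $\sqrt p$. An adversary can therefore insert a fresh displacement $\sqrt p$ every $1/p$ steps. This costs $Np^3=\delta^2$ and gives $Y-X$ a variance of order $Np^2=N^{1/3}\delta^{4/3}$. At the critical scale it also pays to disguise part of the volatility, and $\varphi$ records the optimal balance.

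Wasserstein sensitivities were derived in [3], and their adapted versions in [5, 11, 15]. Drift and volatility balls are treated in [4], and higher-order expansions for a fixed number of periods in [14]. Jiang and Lim [10] prove stability and discretization results for causal transport between prescribed marginals. To our knowledge, neither the scaling (1.4) nor the four-thirds law has appeared before.

Several of our tools have known origins. Drifts with zero conditional mean are the inconspicuous strategies of Kyle [13] and Back [1]. Backhoff, Bayraktar, Ekren and Zitridis [2] use such drifts to recast causal transport from a finite Markov chain to a diffusion as a controlled filtering problem. The related noncanonical representation of Brownian motion appears in [11, Remark 2.3]. We bound filtering errors by the van Trees argument [6], and approximate controls as in [12]. The rate $N^{-1/4}$ is familiar from the estimation of spot volatility and leverage [8, 17].

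Section 2 fixes the setting and Section 3 states three tools. Section 4 contains the main results, which are proved in Sections 5 and 6. The tools are proved in Section 7.

## 2 Preliminaries

### 2.1 Notations

The following is in force throughout.

**Assumption 2.1.** The function $\sigma\in C_b^2(\mathbb R)$ satisfies $\inf\sigma>0$, and $\sigma'$ has no zero.

A discrete path is identified with its linear interpolation on the grid $\{n/N\}$ of $[0,1]$. We usually suppress the dependence on $N$. We write $\|\cdot\|_k$ for the $L^k$ norm and $\xi$ for a standard Gaussian. Constants $C$ do not depend on $N$.

The scheme (1.1) converges in law to $\mathsf X$. Its maximum $X^*=\max_n|X_n|$ satisfies $\sup_NE\exp(c(X^*)^2)<\infty$ for some $c>0$. Its oscillation over $m$ steps is $O(\sqrt{m/N})$ in every $L^k$.

We use two classical limit theorems.

**(L1)** Consider vector martingales started at zero and bounded in $L^2$, whose largest increments tend to zero in $L^2$. Suppose their predictable brackets are uniformly within $o(1)$, in probability, of equi-Lipschitz processes. Then they are tight, every limit is a continuous martingale, and the quadratic covariations converge jointly with the martingales [9, VI.4.13 and VI.6.30].

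**(L2)** Consider Markov chains with time step $h\to0$ and convergent starting points. Suppose that, uniformly in the state $z$, the increments have mean zero, covariance $h\Sigma\Sigma^\top(z)+o(h)$ and fourth moment $O(h^2)$, where $\Sigma$ is bounded and Lipschitz. Then the chains converge in law to the solution of $dZ=\Sigma(Z)\,dW$ [16, Theorem 11.2.3].

### 2.2 Causal martingale couplings

A coupling of $X$ and $Y$ is causal if, for every $n$, the path $Y_{\le n}$ is conditionally independent of $X$ given $X_{\le n}$. It is bicausal if the same holds with the roles exchanged; see [7, 11].

**Definition 2.2.** An *admissible pair* consists of processes $X,Y$ and filtrations $\mathcal G_n\subseteq\mathcal H_n$ such that:

- $X$ is $\mathcal H$-adapted and solves (1.1), with $\xi_{n+1}$ independent of $\mathcal H_n$;
- $Y$ is a square-integrable $\mathcal G$-martingale with $Y_0=0$.

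We write $D=Y-X$, $\mathsf c=E\sum_n(\Delta D_n)^2$ and $E_n=E[\,\cdot\,|\mathcal G_n]$. Note that $E_n\Delta D_{n+1}=0$.

Since $X$ and $(\xi_n)$ generate the same filtration, the laws of admissible pairs are exactly the causal couplings of finite cost with a martingale second marginal.

Two admissible pairs can be mixed by a $\mathcal G_0$-measurable coin. Mixing with the pair $Y=X$ will be called *thinning*. For $f$ of linear growth, the supremum of $Ef(Y)$ over pairs with $\mathsf c\le\delta^2$ is finite and, by mixing, concave in $\delta^2$. It is therefore continuous for $\delta>0$, and so equals $V_N(\delta)$.

## 3 Some tools from filtering

### 3.1 Reading the volatility

Let $\ell=\lfloor\sqrt N\rfloor$, and call each set $\{j\ell,\dots,(j+1)\ell-1\}\cap[0,N)$ a *window*.

**Lemma 3.1.** For every admissible pair there is a $\mathcal G$-adapted process $\hat\sigma$, with values in $[\inf\sigma,\sup\sigma]$, such that

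$$|\sigma(X_n)-\hat\sigma_n|\le e_n+r_n.$$

Here $\|e_n\|_k\le C_kN^{-1/4}$ for every $k$, the processes $\hat\sigma$ and $r$ are constant on windows, and $\sum_jEr_{j\ell}^2\le N\mathsf c/\ell$. In particular $N^{-1}\sum_nEr_n^2\le\mathsf c$.

### 3.2 Expanding a European payoff

Let $g\in C^3$ have bounded derivatives of orders one to three. Denote by $X^{n,x}$ the scheme started from $x$ at step $n$, and define $\mathsf X^{t,x}$ likewise. Set

$$G_n(x,y)=Eg'(y-x+X_N^{n,x}),\qquad \gamma_n=-\partial_xG_n,$$

$$\Gamma(t,x)=E\big[g''(\mathsf X_1^{t,x})\,(1-\partial_x\mathsf X_1^{t,x})\big].\tag{3.1}$$

**Lemma 3.2.** The functions $G_n$ and $\gamma_n$ are bounded and Lipschitz, uniformly in $n$ and $N$. The function $\Gamma$ is bounded and continuous, and $\gamma_n(x,x)-\Gamma(n/N,x)\to0$ uniformly. For every admissible pair with $\mathsf c\le1$ and every $\mathcal G$-stopping time $\tau\le N$,

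$$Eg(Y_N)-Eg(X_N)=E\sum_{n<\tau}G_n(X_n,Y_n)\Delta D_{n+1}+O\big(\sqrt{\mathsf c}+\sqrt{\mathbb P(\tau<N)}\big).\tag{3.2}$$

### 3.3 Hiding a drift

Let $p=p_N>0$ satisfy $Np\to\infty$ and $Np^2\to\epsilon_0\in\{0,1\}$. Fix $L\ge1$ and $\bar\lambda>0$, and put $m=\lfloor L/p\rfloor$ and $h=m/N\to0$. For $x\in\mathbb R$, $\lambda\in[0,\bar\lambda]$ and $\kappa\in[0,1]$, define

$$\bar B_n=\frac{\sqrt p}{L}(1+\lambda p)^n,\quad B_n=\bar B_n-\bar B_0,\quad b_n=B_{n+1}-B_n=\lambda p\bar B_n,\quad \alpha_n=\kappa B_n\frac{\sigma'(x)}{\sigma(x)}.$$

A *block* is the following $m$-step pair. Start from $X_0=x$ and $Y_0=0$, draw an independent standard Gaussian $\theta$, and set recursively

$$\vartheta_n=\theta-E[\theta\,|\,Y_1,\dots,Y_n],\qquad \Delta Y_{n+1}=e^{\alpha_n\vartheta_n}\Delta X_{n+1}+b_n\vartheta_n.\tag{3.3}$$

Then $Y$ is a martingale in its own filtration. The last term is the hidden drift, and the exponential factor partly disguises its effect on the volatility. Put

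$$A=\frac1{mp}\sum_{n<m}\bar B_n^2\,E\vartheta_n^2,\qquad I=\frac{\epsilon_0\lambda^2+2(1-\kappa)^2\sigma'(x)^2}{\sigma(x)^2}.$$

The definitions, the bound $E\vartheta_n^2\le1$ and Cauchy–Schwarz give

$$\sum_{n<m}b_n^2E\vartheta_n^2=\lambda^2p^3mA,\qquad \sum_{n<m}B_nb_nE\vartheta_n^2\ge\lambda p^2m\big(A-\sqrt A/L\big).\tag{3.4}$$

**Lemma 3.3.** Let $\iota\in(0,1)$. For all sufficiently large $L$, and then all sufficiently large $N$, we have uniformly in $x,\lambda,\kappa$

$$\frac{2\lambda}{I+\iota}-\iota\le A\le e^{2\bar\lambda L}.$$

Blocks can be concatenated, each with a fresh $\theta$ and with parameters depending on the past. On a final incomplete block we set $\Delta Y=\Delta X$. Let $\mathcal G_n$ contain all variables of the completed blocks, together with the parameters and the observed $Y$-increments of the current block. Let $\mathcal H_n$ also contain the current $\theta$ and $X_{\le n}$. This gives an admissible pair.

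## 4 Asymptotics of causal martingale DRO

### 4.1 The leverage scaling

A *leverage pair* is a solution of (1.3) on a filtered space carrying a planar Brownian motion $(W,W^\perp)$ and a progressive process $\rho$ with values in $[-1,1]$. The brackets determine $\rho$, so the cost $\mathcal E$ in (1.4) depends only on the law of $(\mathsf X,\mathsf Y)$. For $a\in[0,\infty]$, put

$$V_{\rm lev}(a)=\sup\{Ef(\mathsf Y):\mathcal E\le a^2\}.$$

Since $\varphi>0$ on $[-1,1)$, we have $V_{\rm lev}(0)=Ef(\mathsf X)$.

**Theorem 4.1.** Let Assumption 2.1 hold.

1. Admissible pairs with $\mathsf c\to0$ as $N\to\infty$ are tight in $C([0,1];\mathbb R^2)$. Along any convergent subsequence, the limit is the law of a leverage pair and $\liminf\sqrt N\,\mathsf c\ge\mathcal E$.
2. Every leverage pair is the limit in law of admissible pairs with $\sqrt N\,\mathsf c\to\mathcal E$.
3. Let $f$ be continuous with $|f(\omega)|\le C(1+\|\omega\|_\infty)$. If $\delta_N\to0$ and $N^{1/4}\delta_N\to a\in[0,\infty]$, then $V_N(\delta_N)\to V_{\rm lev}(a)$.

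**Example 4.2.** Suppose $\mathsf Y$ has the law of $-\mathsf X$, so that the skew is reversed. Comparing quadratic variations gives $\sigma(-\mathsf Y)=\sigma(\mathsf X)$. Hence $\mathsf Y=-\mathsf X$ and $\rho=-1$. Since $\varphi(-1)=4$, the causal martingale balls of radius $aN^{-1/4}$ contain a sequence converging to the reflected model if and only if

$$a^2\ge4E\int_0^1(\sigma^2|\sigma'|)(\mathsf X_t)\,dt.$$

### 4.2 The linear law and the four-thirds law

**Assumption 4.3.** We have $f(\omega)=g(\omega_1)$, where $g\in C^3$ is not affine and $g',g'',g'''$ are bounded. Moreover $|\sigma'(x)|\ge c_0e^{-|x|/c_0}$ for some $c_0>0$.

For instance, $\sigma=2-\tanh$ is allowed. In this setting the sensitivity of [11, Theorem 4.6] is $\Upsilon_N=(\operatorname{Var}g'(X_N))^{1/2}$, which converges to $\Upsilon>0$. The following elementary bounds serve as a baseline.

**Proposition 4.4.** Under Assumptions 2.1 and 4.3, for all $N$ and $\delta$,

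$$|V_N^{\mathfrak{bc}}(\delta)-V_N(0)-\Upsilon_N\delta|\le C\delta^2,\qquad |V_N(\delta)-V_N(0)-\Upsilon_N\delta|\le CN\delta^2.$$

**Theorem 4.5.** Under Assumptions 2.1 and 4.3, if $N\delta_N\to\infty$ and $N^{1/4}\delta_N\to0$, then

$$V_N(\delta_N)-V_N(0)=(\Theta+o(1))\,N^{1/3}\delta_N^{4/3},\tag{4.1}$$

where, with $\Gamma$ given by (3.1),

$$\Theta=\Big(E\int_0^1\big(\Gamma(t,\mathsf X_t)^+\big)^3\,\frac{\sigma(\mathsf X_t)^2}{\sigma'(\mathsf X_t)^2}\,dt\Big)^{1/3}\in(0,\infty).\tag{4.2}$$

**Corollary 4.6.** Under the same assumptions, $V_{\rm lev}(a)=V_{\rm lev}(0)+\Theta a^{4/3}+o(a^{4/3})$ as $a\to0$. Moreover $(V_N(\delta_N)-V_N(0))/\delta_N\to\infty$ whenever $\delta_N\to0$ and $N\delta_N\to\infty$.

### 4.3 Further remarks

**Remark 4.7.** Let $\mathbb D$ be the pathwise Malliavin derivative of [11], and let $\mathbf D$ be the classical derivative with respect to $W$. Then

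$$\Gamma(t,\mathsf X_t)=E\big[\mathbb D_t\mathbb D_tf-\sigma(\mathsf X_t)^{-1}\mathbf D_t\mathbb D_tf\,\big|\,\mathcal F_t^{\mathsf X}\big].$$

Thus $\Theta$ measures the discrepancy between two derivatives that agree on Wiener space [11, Proposition 3.9]. For constant $\sigma$, the function $G_n$ depends only on $y$ and the sum in (3.2) has mean zero. The causal model risk of $g$ is then $O(\delta)$ uniformly in $N$, so the effect is absent for a Brownian reference.

**Remark 4.8.** Our results do not contradict the sensitivity theorems of [11]. However, the martingale assertion in [11, Proposition 2.4] needs the image process to be a martingale in the filtration of $X$, as it is in the proof of their Theorem 4.6. Indeed, $Y=(0,0,X_1)$ is a causal image with a martingale law, and $E[X_1\Delta Y_2]>0$. This expectation vanishes under every bicausal martingale coupling, so uniform approximation by such couplings is impossible. The interchangeability in [11, Remark 4.5] should therefore be understood to first order at fixed $N$.

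We do not identify the crossover at $\delta=a/N$, and we do not treat non-monotone volatility or several dimensions.

## 5 Proof of the scaling limit

For $\rho\in[-1,1]$, write $u=1-\rho$, $y=\sqrt{(1-\rho^2)/2}$ and $w=\sqrt{u^2+y^2}$. Then

$$u^2+2y^2=2u,\qquad \varphi(\rho)=2(w-y).\tag{5.1}$$

### 5.1 The lower bound on the cost

*Proof of Theorem 4.1(1).*

**Step 1: limit points.** Put $z_n=\sigma(X_n)-\hat\sigma_n$, $d_n=\sqrt N\Delta D_n$ and

$$\eta_{n+1}=\frac{\sqrt N\Delta Y_{n+1}}{\hat\sigma_n}=\xi_{n+1}+\frac{z_n\xi_{n+1}+d_{n+1}}{\hat\sigma_n}.$$

By Lemma 3.1,

$$\frac1N\sum_nE\big[z_n^2+d_{n+1}^2+(\eta_{n+1}-\xi_{n+1})^2\big]\le C(N^{-1/2}+\mathsf c)\to0.\tag{5.2}$$

Hence the quadratic variation of $Y$ and its $\mathcal G$-predictable bracket are both uniformly within $o(1)$, in $L^1$, of $N^{-1}\sum_{k<n}\sigma(X_k)^2$. Also $E\max_n(\Delta Y_n)^2\to0$. By (L1), the pairs are tight. In any limit, $\mathsf Y$ is a martingale in its own filtration with $[\mathsf Y]=\int\sigma(\mathsf X)^2dt$.

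As $\sigma$ is injective, $\mathsf X$ is adapted to the completed filtration of $\mathsf Y$. It is a martingale in the joint filtration, because $X$ is an $\mathcal H$-martingale. Thus $(\mathsf X,\mathsf Y)$ is a joint martingale whose components have the same bracket. On an extension of the space it has the form (1.3).

For the inequality, pass to a subsequence along which $\sqrt N\mathsf c$ tends to its lower limit, which we may assume finite.

**Step 2: a test martingale.** Let $\beta(t,\omega)=(\beta_1,\beta_2)$ be a continuous non-anticipative functional with $\sup|\beta|<1$. Take $\phi_1,\phi_2\in C_c^\infty$ approximating $x$ and $x^2/2$, together with their first derivatives, in Gaussian $L^2$. Set

$$\psi_\beta=\beta_1\phi_1-(1-\beta_2)\phi_2.$$

Then $\xi+\psi_\beta'(\xi)$ is close to $\beta_1+\beta_2\xi$. For good enough approximations, its second moment is at most one for all values of $\beta$. Equivalently,

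$$E\psi_\beta'(\xi)^2+2E[\xi\psi_\beta'(\xi)]\le0.\tag{5.3}$$

With $\psi_n=\psi_{\beta(n/N,Y)}$, define a $\mathcal G$-martingale by $M_0=0$ and

$$\Delta M_{n+1}=N^{-1/2}\hat\sigma_n\big(\psi_n(\eta_{n+1})-E_n\psi_n(\eta_{n+1})\big).$$

Its increments are bounded by $CN^{-1/2}$.

Fix $\iota>0$. Let $T$ be the projection onto $[-\iota,\iota]$, and put $t_n=T(z_n)-E_nT(z_n)$. Both $T$ and $\mathrm{Id}-T$ are nondecreasing, so $E_n[t_nz_n]\ge E_nt_n^2$. Causality gives $E_n[t_n\psi_n(\xi_{n+1})]=0$. By Taylor's formula and (5.3),

$$\begin{aligned}2\sqrt N\,E_n[T(z_n)\Delta M_{n+1}]&\le2E_n\big[t_n\psi_n'(\xi_{n+1})(z_n\xi_{n+1}+d_{n+1})\big]+C\iota E_n[z_n^2+d_{n+1}^2]\\&\le E_nd_{n+1}^2+C\iota E_n[z_n^2+d_{n+1}^2].\end{aligned}$$

In the second line we used $2t\psi'd\le t^2\psi'^2+d^2$ and the independence of $\xi_{n+1}$ from $\mathcal H_n$. Summing and using (5.2), we get

$$2E\sum_nT(z_n)\Delta M_{n+1}\le\sqrt N\mathsf c+C\iota.\tag{5.4}$$

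**Step 3: removing the truncation.** Let $F=\mathrm{Id}-T$. We claim that $E\sum_nF(z_n)\Delta M_{n+1}\to0$.

By Burkholder's and Markov's inequalities, the following holds outside an event of probability $O(N^{-2})$: all $e_n$, and all oscillations of $\sigma(X)$ and $M$ over the $\ell$ steps of a window, are at most $N^{-1/5}$. The exceptional event is negligible, since the sum is bounded by $C\sqrt N$.

On the good event and for large $N$, a window contributes nothing unless $r>\iota/2$ on it. By Lemma 3.1, the expected number of such windows is at most $4N\mathsf c/(\ell\iota^2)=O(\iota^{-2})$. Freezing $F(z_n)$ at the start of a window, where $\hat\sigma$ is constant, bounds that window's contribution by

$$CN^{-1/5}+C\ell N^{-1/5}N^{-1/2}=O(N^{-1/5}).$$

This proves the claim. Since $\hat\sigma$ is $\mathcal G$-adapted and $\iota$ is arbitrary, (5.4) yields

$$\limsup 2E\sum_n\sigma(X_n)\Delta M_{n+1}\le\lim\sqrt N\mathsf c.\tag{5.5}$$

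**Step 4: identifying the limit.** By (L1), along a further subsequence $(X,Y,M)$ converges to some $(\mathsf X,\mathsf Y,\mathsf M)$. This is a joint martingale, by the argument of Step 1.

Evaluate $E[\xi\psi_\beta(\xi)]$ and $\operatorname{Var}\psi_\beta(\xi)$ at $\beta=\beta(t,\mathsf Y)$, and call the results $\mathsf k_t$ and $\mathsf v_t$. By (5.2), replacing $(\hat\sigma_n,\eta_{n+1})$ by $(\sigma(X_n),\xi_{n+1})$ in $\Delta M$ and $\Delta Y$ makes errors whose squares have total expectation $o(1)$. The martingale law of large numbers gives

$$d[\mathsf M]=\sigma^2\mathsf v\,dt,\qquad d[\mathsf M,\mathsf Y]=\sigma^2\mathsf k\,dt,\qquad E\sum_n\Delta\sigma(X)_n\Delta M_n\to E\int_0^1\sigma^2\sigma'\mathsf k\,dt.$$

Here and below the coefficients are evaluated at $\mathsf X_t$. Summation by parts gives

$$E\sum_n\sigma(X_n)\Delta M_{n+1}=E[\sigma(X_N)M_N]-E\sum_nM_n\Delta\sigma(X)_{n+1}-E\sum_n\Delta\sigma(X)_n\Delta M_n.$$

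By Taylor's formula, the middle expectation tends to $\frac12E\int\mathsf M\sigma''\sigma^2dt$. By Itô's formula for $\sigma(\mathsf X)\mathsf M$, the right-hand side therefore tends to

$$E\int_0^1\sigma'\big(d[\mathsf X,\mathsf M]-\sigma^2\mathsf k\,dt\big).$$

The Kunita–Watanabe inequality for $\mathsf X-\int\rho\,d\mathsf Y$ and $\mathsf M-\int\mathsf k\,d\mathsf Y$ gives

$$\Big|\frac{d[\mathsf X,\mathsf M]}{dt}-\sigma^2\mathsf k\rho\Big|\le\sigma^2\sqrt{(1-\rho^2)(\mathsf v-\mathsf k^2)}.$$

Inserted in (5.5), this yields a bound involving only the law of $(\mathsf X,\mathsf Y)$. Now let $\phi_1\to x$ and $\phi_2\to x^2/2$. Then $\mathsf k\to\beta_1$ and $\mathsf v-\mathsf k^2\to(1-\beta_2)^2/2$, so

$$\lim\sqrt N\mathsf c\ge2E\int_0^1\sigma^2\big(-\sigma'\beta_1u-|\sigma'|(1-\beta_2)y\big)\,dt.$$

Since $\mathsf X$ is adapted to $\mathsf Y$, we may take $\rho$ progressive in the filtration of $\mathsf Y$. We can therefore let $\beta$ tend in measure to $(-u\operatorname{sgn}\sigma',\,y)/w$, read as zero when $w=0$. By (5.1), the right-hand side tends to $\mathcal E$. ∎

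### 5.2 The matching construction

Take $p=N^{-1/2}$ in Section 3.3, so that $\epsilon_0=1$ and $h=mp^2$.

**Lemma 5.1.** Let $\rho\in(-1,1]$ and $\iota>0$. For all large $L$, and then all large $N$, there is a thinned block from every $x$, depending measurably on $x$, with the following properties uniformly in $x$. The vector $(X_m-x,Y_m)$ is centred and has covariance

$$h\sigma(x)^2\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}+o(h).$$

Moreover $E\max_{n\le m}(|X_n-x|^4+Y_n^4)=O(h^2)$, and the cost $\mathsf c_{\rm bl}$ of the block satisfies

$$\sqrt N\,\mathsf c_{\rm bl}\le h\big((\sigma^2|\sigma'|)(x)\varphi(\rho)+\iota\big).$$

*Proof.* For $\rho=1$, take $\Delta Y=\Delta X$. Otherwise, first consider an unthinned block. It satisfies

$$Y_n-(X_n-x)=\sum_{k<n}b_k\vartheta_k+\sum_{k<n}(e^{\alpha_k\vartheta_k}-1)\Delta X_{k+1}.$$

By Jensen's inequality, the $\vartheta_k$ have uniformly bounded exponential moments. The maxima of the two sums are thus $O(\sqrt h)$ and $O(\sqrt{ph})$ in $L^4$. This proves the fourth moment bound.

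We have $E[\vartheta_k\vartheta_n]=E\vartheta_n^2$ for $k\le n$. Also $(e^{\alpha_n\vartheta_n}-1)\sigma(X_n)=\kappa\sigma'(x)B_n\vartheta_n+o(\sqrt p)$ in $L^2$. Hence (3.4) gives

$$v:=E(Y_m-X_m+x)^2\ge h\big(2\lambda(A-\sqrt A/L)-o(1)\big),\tag{5.6}$$

$$\sqrt N\mathsf c_{\rm bl}\le h\big((\lambda^2+\kappa^2\sigma'(x)^2)A+o(1)\big).\tag{5.7}$$

In particular $\mathsf c_{\rm bl}=o(h)$. Since $X$ and $Y$ each have orthogonal increments, both have variance $h\sigma(x)^2+o(h)$ at step $m$.

Choose $\rho'\in(-1,\rho)$, and let $u,y,w$ correspond to $\rho'$. For small $\iota'>0$, put

$$s=|\sigma'(x)|+\iota',\qquad \lambda=su/w,\qquad \kappa=1-y/w.$$

Then $\lambda$ and $I$ are bounded above and away from zero, uniformly in $x$. By (5.1),

$$\frac{4\lambda^2}{I}\ge2u\sigma(x)^2,\qquad \frac{\lambda^2+\kappa^2s^2}{2\lambda}=\frac{s\varphi(\rho')}{2u}.$$

Since $u>1-\rho$, Lemma 3.3 and (5.6)–(5.7) show that for large $L$ and $N$,

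$$v\ge2(1-\rho)\sigma(x)^2h,\qquad \frac{\sqrt N\mathsf c_{\rm bl}}{v}\le\frac{s\varphi(\rho')}{2(1-\rho)}.$$

Run this block with probability $2(1-\rho)\sigma(x)^2h/v$, and set $\Delta Y=\Delta X$ otherwise. Polarization gives the required covariance. The rescaled cost is at most $h\sigma(x)^2s\varphi(\rho')$, which suffices when $\iota'$ and $\rho-\rho'$ are small. ∎

*Proof of Theorem 4.1(2).* By part (1) and a diagonal argument, it suffices to obtain $\limsup\sqrt N\mathsf c\le\mathcal E+\iota$ for a class of leverage pairs that approximates every pair in law and in cost.

Approximating $\rho$ in $L^2(dt\otimes d\mathbb P)$, we may assume that it is constant on the intervals $[t_i,t_{i+1})$ of a finite partition, with finitely many values in $(-1,1]$. The law of $(\mathsf X,\mathsf Y,\rho)$ is then generated by alternating two operations. At $t_i$, draw the next value of $\rho$ from a kernel $K_i$ depending on the stopped path and the earlier values. Then run (1.3) with this constant correlation.

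Each $K_i$ is a Borel map into a finite simplex, so it can be approximated in $L^1$ by continuous maps. In total variation, this changes the law by at most the sum of the $L^1$ errors. Since the integrand of $\mathcal E$ is bounded, we may assume that the $K_i$ are continuous.

In the discrete model, draw from $K_i$ at the first block boundary at or after $Nt_i$, and use the blocks of Lemma 5.1 for the value drawn. The fourth moment bound makes the oscillations within blocks uniformly negligible. By (L2), continuity of $K_i$ and induction on $i$, the paths and the draws converge jointly in law. Summing the block costs gives $\limsup\sqrt N\mathsf c\le\mathcal E+\iota$. ∎

*Proof of Theorem 4.1(3).* Doob's inequality gives $E\|Y\|_\infty^2\le C(1+\mathsf c)$, so $f(Y)$ is uniformly integrable. Part (1) gives the upper bound. For $a>0$ and a leverage pair with $\mathcal E\le a^2$, thin the pairs from part (2), keeping them with probability $\min(1,\delta_N^2/\mathsf c)\to1$. For $a=0$, take $Y=X$. ∎

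## 6 Proofs below the critical radius

### 6.1 The linear regime

*Proof of Proposition 4.4.* Let $u_n(x)=G_n(x,x)$. These functions have a common Lipschitz constant $C_0$, and $U_n=u_n(X_n)$ is an $\mathcal H$-martingale ending at $g'(X_N)$. Since $E_n\Delta D_{n+1}=0$,

$$Eg(Y_N)-Eg(X_N)=\sum_nE[\Delta U_n\Delta D_n]+\sum_nE\big[(u_n(X_n)-u_n(Y_n))\Delta D_{n+1}\big]+O(ED_N^2).$$

The first sum is at most $\Upsilon_N\sqrt{\mathsf c}$. The other terms are bounded by $C(\sum_n\|\Delta D_n\|_2)^2\le CN\mathsf c$. Under a bicausal coupling, $D$ is a martingale in the joint filtration [11, Proposition 2.2]. The second sum then vanishes and $ED_N^2=\mathsf c$. This proves both upper bounds.

If $C_0\delta<\Upsilon_N$, take $D=\delta(U-U_0)/\Upsilon_N$. Given the past, $Y_{n+1}$ is strictly increasing in $X_{n+1}$, so the coupling is bicausal. It gains $\Upsilon_N\delta+O(\delta^2)$. If $C_0\delta\ge\Upsilon_N$, the lower bounds follow from $Y=X$. ∎

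For the proof of Theorem 4.5, define $p$ and $\epsilon$ by

$$\delta^2=Np^3,\qquad \epsilon=Np^2=N^{1/3}\delta^{4/3}.$$

The hypotheses say that $Np\to\infty$ and $\epsilon\to0$. Thus $\delta^2=\epsilon p$ and $\delta=o(\epsilon)$, and eventually $N^{-1}\le p\le\epsilon$.

### 6.2 The lower bound in Theorem 4.5

We first check that $0<\Theta<\infty$. Finiteness follows from Assumption 4.3 and the Gaussian tails of $\mathsf X$. Since $E\partial_x\mathsf X^{t,x}_1=1$, we may subtract $g''(x)$ from the first factor in (3.1). Expanding both factors in $L^2$ then gives

$$\Gamma(1-s,x)=-s(\sigma\sigma'g''')(x)+o(s).$$

As $g'$ is bounded and not constant, $g''$ is not monotone, so $g'''$ takes both signs. Hence $\Gamma>0$ on a nonempty open set. The law of $\mathsf X_t$ has full support for $t>0$, so $\Theta>0$.

Fix $\omega>1/\Theta$. Concatenate blocks with $\kappa=0$, using $\lambda_j=\omega\Gamma(jh,X_{jm})^+$ in block $j$, and put $\bar\lambda=\omega\sup|\Gamma|$. Let $A_j$ be the corresponding value of $A$. By (3.4),

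$$\mathsf c=\delta^2K_N,\qquad K_N=E\sum_jh\lambda_j^2A_j.$$

For fixed $L$, the sequence $K_N$ is bounded. Here $I=2\sigma'^2/\sigma^2$. With $\lambda=\omega\Gamma(t,\mathsf X_t)^+$, Lemma 3.3 gives, for large $L$,

$$\liminf K_N\ge E\int_0^1\lambda^2\Big(\frac{2\lambda}{I(\mathsf X_t)+\iota}-\iota\Big)dt.$$

As $\iota\downarrow0$, the right-hand side tends to $\omega^3\Theta^3>1$. So $K_N\ge1$ for all large $L$ and then all large $N$.

At step $n=jm+i$, we have $\Delta D_{n+1}=b_i\vartheta_i$ and $X_n-E_nX_n=-B_i\vartheta_i$. It follows that $E[D_n\Delta D_{n+1}]=E[B_ib_i\vartheta_i^2]=O(p^2)$, whence $\max_nED_n^2=O(\epsilon)$. Subtracting the $\mathcal G_n$-measurable variable $G_n(E_nX_n,Y_n)$ gives

$$E[G_n(X_n,Y_n)\Delta D_{n+1}]=E[\tilde\gamma_nB_ib_i\vartheta_i^2],$$

where $\tilde\gamma_n$ is the average of $\gamma_n(\cdot,Y_n)$ between $X_n$ and $E_nX_n$.

By Lemma 3.2, $\tilde\gamma_n-\Gamma(jh,X_{jm})\to0$ in $L^2$, uniformly in $n$. Also $\|B_ib_i\vartheta_i^2\|_2=O(p^2)$. Therefore (3.2) with $\tau=N$, together with (3.4), gives

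$$Eg(Y_N)-Eg(X_N)\ge\frac\epsilon\omega E\sum_jh\lambda_j^2\Big(A_j-\frac{\sqrt{A_j}}L\Big)-o(\epsilon)\ge\frac{\epsilon K_N}\omega\Big(1-\frac{\bar\lambda}L\Big)-o(\epsilon).$$

Thin the whole pair, keeping it with probability $1/K_N$. The cost becomes $\delta^2$, and

$$\liminf\frac{V_N(\delta)-V_N(0)}\epsilon\ge\frac1\omega\Big(1-\frac{\bar\lambda}L\Big).$$

Let $L\to\infty$ and then $\omega\downarrow1/\Theta$. ∎

### 6.3 The upper bound in Theorem 4.5

Take any admissible pairs with $\mathsf c\le\delta^2$. We compare the rate at which the drift creates conditional variance with the rate at which observation removes it.

**Step 1: localization.** Let $R=(\log(1/\epsilon))^{2/3}$. Both $R$ and $\sup_{|x|\le R}|\sigma'(x)|^{-1}$ are at most $\epsilon^{-o(1)}$. Let $\chi$ be the projection onto $[-R,R]$, and put

$$\hat X_n=E_n\chi(X_n),\qquad Z_n=\chi(X_n)-\hat X_n,\qquad S_n=X_n-\chi(X_n),$$

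$$\tau=N\wedge\min\{n:|\hat X_n|>R-1\}.$$

For every $k$,

$$\mathbb P(\tau<N)+\sum_nE(\Delta S_n)^2+\sum_nE\big|E[\Delta S_{n+1}|\mathcal H_n]\big|=O(\epsilon^k).\tag{6.1}$$

All three bounds use the Gaussian tail of $X^*$. For the first, apply Doob's inequality to $E_n\exp(c(X^*)^2)\ge\exp(c\hat X_n^2)$. For the second, use $|\Delta S_n|\le|\Delta X_n|\mathbf 1_{X^*>R}$. For the third, write $S$ as the difference of the submartingales $(X-R)^+$ and $(-X-R)^+$, which bounds the sum by $E(|X_N|-R)^+$.

We use the average $\langle U\rangle=N^{-1}E\sum_{n<\tau}U_n$. Note that if $n<\tau$ and $|Z_n|<1$, then $X_n=\hat X_n+Z_n$.

**Step 2: the variance balance.** Let $\zeta_{n+1}=\Delta Y_{n+1}-\Delta\hat X_{n+1}$, and set

$$P_n=E_nZ_n^2,\quad q_n=E_n\zeta_{n+1}^2,\quad s_n=E_n(\Delta D_{n+1})^2,\quad v_n=-2E_n[Z_n\Delta D_{n+1}].$$

Thus $\langle s\rangle\le p^3$ and $|v_n|\le2\sqrt{P_ns_n}$. By definition,

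$$Z_{n+1}-\zeta_{n+1}=Z_n-\Delta D_{n+1}-\Delta S_{n+1}.\tag{6.2}$$

The two terms on the left are conditionally orthogonal. Squaring, and using (6.1), $|Z|\le2R$ and $\delta^2=o(\epsilon)$, we obtain

$$E_nP_{n+1}-P_n=v_n-q_n+\varrho_n,\qquad \langle|\varrho|\rangle=o(p^2).\tag{6.3}$$

Since $P_0=0$, summation gives

$$\langle q\rangle\le2p^{3/2}\langle P\rangle^{1/2}+o(p^2).\tag{6.4}$$

**Step 3: large errors are rare.** Let $\check X_n$ be the point of $[-R,R]$ at which $\sigma$ is nearest to $\hat\sigma_n$. Monotonicity of $\sigma$ and Lemma 3.1 give $|\chi(X_n)-\check X_n|\le\epsilon^{-o(1)}(e_n+r_n)$. As $\check X_n$ is $\mathcal G_n$-measurable,

$$|Z_n|\le\epsilon^{-o(1)}(e_n+E_ne_n+r_n+E_nr_n).$$

Apply Markov's inequality with sixteenth moments for $e$ and second moments for $r$, recalling that $\epsilon\ge1/N$. This gives

$$\big\langle\mathbf 1_{|Z|>\epsilon^{1/10}}\big\rangle\le CN^{-2}+\epsilon^{-1/5-o(1)}\delta^2\le\epsilon^{4/5-o(1)}p.$$

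Since $|Z|\le2R$, for large $N$ we have

$$\langle|Z|^3\rangle\le\epsilon^{1/10}(\langle P\rangle+p).\tag{6.5}$$

**Step 4: an information inequality.** Choose $\psi$ with $\psi'\in C_c^\infty$, $E\psi(\xi)=0$, $E\psi(\xi)^2=1$ and $J:=E[\xi\psi'(\xi)]>0$. By approximating $(x^2-1)/\sqrt2$, we can make $J$ arbitrarily close to $\sqrt2$.

Let $\Psi=\psi(\sqrt N\Delta Y_{n+1}/\sigma(\hat X_n))$. It differs from $\psi(\xi_{n+1}\sigma(X_n)/\sigma(\hat X_n))$ by at most $C\sqrt N|\Delta D_{n+1}|$. On $\{n<\tau\}$, Taylor's formula gives

$$E[\Psi|\mathcal H_n]=J\frac{\sigma'}{\sigma}(\hat X_n)Z_n+O\big(Z_n^2+\sqrt N\,E[|\Delta D_{n+1}|\,|\mathcal H_n]\big),$$

$$(E_n\Psi^2)^{1/2}\le1+C\sqrt{P_n}+C\sqrt{Ns_n}.$$

Where $|Z_n|\ge1$, the required estimates follow from boundedness instead. Multiplying (6.2) by the $\mathcal G_{n+1}$-measurable variable $\Psi$ yields

$$E_n[Z_n\Psi]=E_n[(\Delta D_{n+1}+\Delta S_{n+1}-\zeta_{n+1})\Psi].$$

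With $H_n=\sigma(\hat X_n)/(J|\sigma'(\hat X_n)|)$, we conclude that

$$P_n\le H_n\sqrt{q_n}+\varrho_n',\tag{6.6}$$

where

$$\varrho'_n=CH_n\Big(E_n|Z_n|^3+\sqrt{NP_ns_n}+\sqrt{q_nP_n}+\sqrt{Nq_ns_n}+E_n|\Delta D_{n+1}+\Delta S_{n+1}|\Big).$$

Put $\Xi=1+\langle P\rangle/p+\langle q\rangle/p^2<\infty$. By (6.1), (6.5), Cauchy–Schwarz and $\langle Ns\rangle\le\epsilon p$, each term in the bracket has average at most $C\epsilon^{1/10}p\,\Xi$. Since $H_n\le\epsilon^{-o(1)}$, we get $\langle\varrho'\rangle=o(p)\Xi$.

Also $\langle H^4\rangle\le C$, by Assumption 4.3 and $|\hat X_n|\le E_nX^*$. Hence (6.4) and (6.6) imply $\Xi\le1+C\sqrt\Xi+o(1)\Xi$. Therefore

$$\langle P\rangle=O(p),\qquad\langle q\rangle=O(p^2),\qquad\langle|Z|^3\rangle+\langle\varrho'\rangle=o(p).\tag{6.7}$$

For any uniformly bounded process $\beta$, Cauchy–Schwarz and (6.6) now give

$$p^{-2}\langle|\beta v|\rangle\le2\big(p^{-1}\langle\beta^2H\sqrt q\rangle\big)^{1/2}+o(1).\tag{6.8}$$

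In particular, by Hölder's inequality,

$$\langle|\beta|\rangle\to0\quad\Longrightarrow\quad\langle|\beta v|\rangle=o(p^2).\tag{6.9}$$

**Step 5: the payoff.** Write $\hat\gamma_n=\gamma_n(\hat X_n,Y_n)$. Treating $|Z_n|<1$ and $|Z_n|\ge1$ separately, we have for $n<\tau$

$$G_n(X_n,Y_n)=G_n(\hat X_n,Y_n)-\hat\gamma_nZ_n+O(|Z_n|^{3/2}).$$

Insert this in (3.2). The first term contributes zero. The remainder contributes at most $CN\langle|Z|^3\rangle^{1/2}p^{3/2}=o(\epsilon)$. Thus

$$\epsilon^{-1}\big(Eg(Y_N)-Eg(X_N)\big)=\tfrac12p^{-2}\langle\hat\gamma v\rangle+o(1).\tag{6.10}$$

We have $Y_n-\hat X_n=\sum_{k\le n}\zeta_k$, and (6.2) gives $E_n\zeta_{n+1}=E_n\Delta S_{n+1}$. So (6.1) and (6.7) imply $\langle|Y-\hat X|\rangle=O(\sqrt\epsilon)$. Also $\langle|X-\hat X|\rangle\to0$. By Lemma 3.2,

$$\langle|\hat\gamma_n-\Gamma(n/N,X_n)|\rangle\to0.$$

We next smooth $\hat\gamma$ in time. Let $\ell'=\lceil\sqrt{N/p}\rceil$, so that $\ell'p\to\infty$ and $\ell'/N\to0$. For $n<N$, put

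$$\beta_n=\min\Big(1,\frac{N-1-n}{\ell'}\Big)\,\frac1{\ell'}\sum_{k=(n-\ell'+1)^+}^n\hat\gamma_k.$$

This process is bounded and $\mathcal G$-adapted, with $|\Delta\beta_n|\le C/\ell'$ and $\beta_{N-1}=0$. Continuity of $\Gamma$ and tightness of $X$ give $\langle|\beta-\hat\gamma|\rangle\to0$. By (6.9), we may replace $\hat\gamma$ by $\beta$ in (6.10).

Summation by parts gives

$$\Big|\frac1NE\sum_{n<\tau}\beta_n(P_{n+1}-P_n)\Big|\le\frac{C\langle P\rangle}{\ell'}+\frac{CR^2\,\mathbb P(\tau<N)}N=o(p^2).$$

By (6.3), it follows that $\langle\beta v\rangle=\langle\beta q\rangle+o(p^2)$. The same holds with $\beta^+$ in place of $\beta$.

Set $Q=p^{-2}\langle\beta^+q\rangle$. Since $q\ge0$, the right-hand side of (6.10) is at most $Q/2+o(1)$. On the other hand, (6.8) and Cauchy–Schwarz give

$$Q=p^{-2}\langle\beta^+v\rangle+o(1)\le2\big\langle(\beta^+)^3H^2\big\rangle^{1/4}Q^{1/4}+o(1).$$

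Because $\langle H^4\rangle$ is bounded, $\langle(\beta^+)^3H^2\rangle\to\Theta^3/J^2$. Hence $\limsup Q/2\le(2/J^2)^{1/3}\Theta$. Letting $J\to\sqrt2$ completes the proof of Theorem 4.5. ∎

*Proof of Corollary 4.6.* Given $a_k\downarrow0$, use Theorem 4.1 to choose increasing $N_k$ with $a_kN_k^{3/4}\to\infty$ and

$$|V_{N_k}(a_kN_k^{-1/4})-V_{\rm lev}(a_k)|+|V_{N_k}(0)-V_{\rm lev}(0)|\le a_k^2.$$

Theorem 4.5 along this sequence gives the expansion.

For the second claim, pass to a subsequence with $N^{1/4}\delta_N\to a\in[0,\infty]$. If $a=0$, the ratio is equivalent to $\Theta(N\delta_N)^{1/3}$. If $a>0$, its numerator tends to $V_{\rm lev}(a)-V_{\rm lev}(0)$, which is positive by the expansion and monotonicity. ∎

## 7 Auxiliary proofs

*Proof of Lemma 3.1.* On the first window, take $\hat\sigma=\sigma(0)$, $r=0$ and $e_n=|\sigma(X_n)-\sigma(0)|$. On window $j\ge1$, use the seminorm

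$$|U|_j^2=\frac N\ell\sum_{(j-1)\ell<k\le j\ell}(\Delta U_k)^2.$$

Let $\hat\sigma_n$ be the projection of $|Y|_j$ onto $[\inf\sigma,\sup\sigma]$, and put $r_n=|D|_j$ and $e_n=\big|\sigma(X_n)-|X|_j\big|$. The triangle inequality gives the pointwise bound, and the bound on $r$ is immediate.

The difference $|X|_j^2-\sigma(X_n)^2$ is the average of $\sigma(X_{k-1})^2(\xi_k^2-1)$ plus the average of $\sigma(X_{k-1})^2-\sigma(X_n)^2$. In every $L^k$ norm these are $O(\ell^{-1/2})$ and $O(\sqrt{\ell/N})$. Since $\inf\sigma>0$, the bound on $e$ follows. ∎

*Proof of Lemma 3.2.* We have

$$\partial_xX_N^{n,x}=\prod_{n\le k<N}\big(1+N^{-1/2}\sigma'(X_k^{n,x})\xi_{k+1}\big).$$

By Burkholder's and Gronwall's inequalities, this derivative and $\partial_x^2X_N^{n,x}$ have uniformly bounded moments. Differentiating under the expectation gives

$$\gamma_n(x,y)=E\big[g''(y-x+X_N^{n,x})(1-\partial_xX_N^{n,x})\big],$$

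and the stated bounds follow.

Realize the $N^{-1/2}\xi_k$ as increments of $W$. The same inequalities show that $(X_N^{n,x},\partial_xX_N^{n,x})-(\mathsf X_1^{n/N,x},\partial_x\mathsf X_1^{n/N,x})\to0$ in $L^2$, uniformly in $n$ and $x$. They also show that the continuous-time pair is $L^2$-continuous in its initial time and position. This proves the claims about $\Gamma$.

Let $F_n(x,d)=Eg(X_N^{n,x}+d)$. Causality gives $E[F_{n+1}(X_{n+1},D_n)|\mathcal H_n]=F_n(X_n,D_n)$. Telescoping and expanding in the second variable, we obtain

$$EF_\tau(X_\tau,D_\tau)-Eg(X_N)=E\sum_{n<\tau}\partial_dF_{n+1}(X_{n+1},D_n)\Delta D_{n+1}+O(\mathsf c).$$

Given $\mathcal H_n$, the derivative in this sum has mean $G_n(X_n,Y_n)$ and variance at most $C/N$. Replacing it by its mean therefore costs $O(\sqrt{\mathsf c})$.

Finally, $g(Y_N)-F_\tau(X_\tau,D_\tau)$ vanishes on $\{\tau=N\}$ and is bounded in $L^2$ by Doob's inequality. This proves (3.2). ∎

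*Proof of Lemma 3.3.* The upper bound follows from $E\vartheta_n^2\le1$. For the lower bound fix $L$. All estimates below are uniform in $x,\lambda,\kappa$ and $k<m$. Recall that $\bar B_k,\alpha_k=O(\sqrt p)$ and that the $\vartheta_k$ have uniformly bounded exponential moments.

Fix Borel versions of the conditional means in (3.3). Given the path of $Y$, each $\vartheta_k$ is $\theta$ minus a constant, and

$$X_k=x+\sum_{i<k}e^{-\alpha_i\vartheta_i}(\Delta Y_{i+1}-b_i\vartheta_i)$$

is a smooth function of $\theta$. Differentiating with $Y$ fixed, we find

$$\partial_\theta X_k=-\sum_{i<k}\big(b_ie^{-\alpha_i\vartheta_i}+\alpha_i\Delta X_{i+1}\big)=-B_k+O(p+\sqrt{ph})\quad\text{in }L^4.$$

Given $(\theta,Y_{\le k})$, the increment $\Delta Y_{k+1}$ is Gaussian with mean $b_k\vartheta_k$ and variance $\Sigma_k^2/N$, where $\Sigma_k=e^{\alpha_k\vartheta_k}\sigma(X_k)$. Since $\|X_k-x\|_4=O(\sqrt h)$,

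$$\partial_\theta\log\Sigma_k=-(1-\kappa)\frac{\sigma'(x)}{\sigma(x)}B_k+o(\sqrt p)\ \text{ in }L^2,\qquad E\Sigma_k^{-2}=\sigma(x)^{-2}+o(1).$$

The logarithmic $\theta$-derivative of the joint density of $(\theta,Y_1,\dots,Y_n)$ is

$$\mathsf s_n=-\theta+\sum_{k<n}\Big(\frac{\sqrt N\,b_k}{\Sigma_k}\,\xi_{k+1}+(\xi_{k+1}^2-1)\,\partial_\theta\log\Sigma_k\Big).$$

All its terms are orthogonal. Using $Nb_k^2=Np^2\lambda^2\bar B_k^2$ and $\bar B_k\ge\max(B_k,\sqrt p/L)$, we get for large $N$

$$E\mathsf s_n^2\le1+I'\sum_{k<n}\bar B_k^2,\qquad I'=I+\iota.$$

For each fixed observation, the joint density is $O(e^{-\theta^2/2+C|\theta|})$. Integration by parts in $\theta$ thus has no boundary term and gives $E[\vartheta_n\mathsf s_n]=-1$. Hence $E\vartheta_n^2\ge1/E\mathsf s_n^2$.

Since $mp\le L$, comparison of a sum with an integral yields

$$A\ge\frac1L\sum_{n<m}\frac{\bar B_n^2}{1+I'\sum_{k<n}\bar B_k^2}\ge\frac1{LI'}\log\Big(1+I'\sum_{n<m}\bar B_n^2\Big).$$

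The last sum converges to $L^{-2}\int_0^Le^{2\lambda s}ds\ge L^{-2}e^{2\lambda(L-1)}$. For large $N$, therefore,

$$A\ge\frac{2\lambda}{I+\iota}-\frac{2\bar\lambda+\log(2L^2/\iota)}{L\iota}.$$

The last fraction is less than $\iota$ once $L$ is large. ∎
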